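\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Jfb}{J_{\rm fb}}
\newcommand{\Jone}{J_{\rm one}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{How Few Inliers Can a View Graph Use?\\
Near-Tight Limits for Bounded-Pool Direction Estimation\\ under Uniform Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Translation directions in global structure-from-motion are estimated from keypoint matches, of which only a fraction $\pi$ is correct. TriDE repairs directions by testing a bounded candidate pool against the view graph, but the inlier fraction its guarantee requires does not fall as the graph becomes denser. We determine, up to logarithmic factors, how far any such method can lower it. Our model has random cameras, an independent nearly regular graph of degree $d$, $N$ independent matches per edge, uniform outliers, and small inlier noise $\sigma\ge1/N$. A method may read $b$ bits from each edge, adaptively and with unlimited computation. For $b$ at least polylogarithmic, the critical fraction for recovering most directions within $O(\sigma)$ satisfies
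\[
\pi^{-2}\approx N/\sigma+d\min\{N\sqrt b+b/\sigma,\;N/\sigma\}.
\]
We also find the threshold for methods that never return to the matches, and show that feedback from the graph can lower it polynomially. Finally, on Erd\H{o}s--R\'enyi graphs, an efficient message-passing algorithm succeeds once $N$, $d$ and $dN\pi^2$ exceed a polylogarithm. It needs no clean anchors or triangles, and it is exact when the inliers are exact.
\end{abstract}

\section{Introduction}

Global structure-from-motion (SfM) recovers camera locations from a view graph whose edges carry keypoint matches. After rotations are synchronized, each match on an edge $ij$ gives a correspondence normal $x\in\Sph$. For a correct match, $x$ is nearly orthogonal to the translation direction
\[
g_{ij}=\frac{y_i-y_j}{|y_i-y_j|},
\]
where $y_i,y_j\in\R^3$ are the camera centers. A classical pipeline reduces each edge to one direction and then solves for the cameras. Whatever this reduction discards is unavailable to the global stage.

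TriDE, due to Chen, Wang and Shi~\cite{tride}, keeps more. It draws $B$ candidate directions from the matches on each edge, selects among them by triangle consistency, and returns to the matches to score its selection. Suppose that every edge has $N$ matches and inlier fraction $\pi$. The exact-recovery theorem of~\cite{tride} for $G(n,p)$ then requires
\begin{equation}\label{eq:tride}
np^2(1-q)^2\gtrsim\log n,\qquad N\pi^2\gtrsim\log n,\qquad B\pi^2\gtrsim\log n,
\end{equation}
where $1-q$ is the fraction of exactly initialized edges. The last two conditions do not improve with $p$. The guarantee thus lets the graph compensate for poor initialization, but not for poor matches.

We ask how far the graph can lower the required inlier fraction, and how much of the gain survives when each edge contributes only a bounded pool. A lower bound for one sampling rule would say little, since a better rule might evade it. We therefore allow \emph{any} $b$ bits to be extracted from each edge, in any number of sweeps, and combined in any way.

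The answer, for uniform outliers and noise $\sigma\ge1/N$, comes from the geometry of the inliers. They lie near a great circle, and a great circle spreads its energy evenly over the even degrees of spherical harmonics, up to degree about $1/\sigma$. The first $L$ degrees contain about $L^2$ coefficients, so $b$ numbers capture only about $\sqrt b$ units of energy. We prove that no nonlinear or interactive method does substantially better than sending such coefficients, forwarding raw matches, or solving each edge alone. In the regime $N,d\ge\sigma^{-2}\ge b$, the critical fraction is $(dN)^{-1/2}b^{-1/4}$ up to logarithms. The degree helps through a square root, and the pool only through a fourth root.

\section{Related Work}

Robust subspace estimators compute a direction from the normals of one image pair~\cite{ozyesil,fms}. Recovery theorems for camera locations take such directions as input and assume that a fraction of them is correct~\cite{shapefit,lud,cyclesync}. Several practical methods use matches in the global stage, through a spectral problem~\cite{arie} or by reweighting~\cite{manam}. The closest work is TriDE~\cite{tride}. Its analysis introduces the candidate budget and the uniform-background model studied here, and gives sufficient conditions only. We know of no earlier lower bound for this problem, and of no recovery guarantee in the regime where no single edge determines its direction. Harmonic analysis of epipolar voting appears in~\cite{makadia}.

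Our lower bounds build on distributed estimation. We pass from many edges to one by an inequality of Jayram~\cite{jayram}, as Braverman et al.~\cite{bgmnw} do. Averaging a $\chi^2$ divergence over alternatives and bounding it by an operator norm follows~\cite{act,how}. Several samples per user are treated for discrete distributions in~\cite{multi}, and interaction is known to help sparse mean estimation~\cite{interact}. The difficulty here is that an edge holds $N$ samples from a mixture whose signal is spread over many scales. A two-point data processing inequality cannot exploit this spread, because a question can be tailored to a known alternative. Lemma~\ref{lem:contract} controls the full likelihood ratio of the $N$ samples, averaged over the unknown direction.

This paper makes three contributions, all in the model of Section~\ref{sec:setup}.
\begin{enumerate}
\item We find the critical inlier fraction for $b$-bit pipelines up to logarithmic factors, for $\sigma\ge1/N$. The lower bound uses no complexity assumption.
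\item We do the same for one-pass pipelines. This identifies when returning to the matches, as TriDE does, can help.
\item We give an efficient algorithm on $G(n,p)$ whose inlier condition gains a factor $np$ over~\eqref{eq:tride}, up to logarithms.
\end{enumerate}

\section{Problem Setup}\label{sec:setup}

The centers $y_1,\dots,y_n$ are independent and uniform in the unit ball of $\R^3$. The view graph $G=(V,E)$ is independent of them, and all its degrees lie in $[d/2,2d]$. This includes $K_n$ and, with high probability, $G(n,p)$ with $d=np\gg\log n$. Rotations are exact.

Let $U$ be the uniform probability measure on $\Sph$. For $0<\sigma\le1/2$, let $Q_g$ be uniform on the band $\{x:|g^\top x|\le\sigma\}$. For $\sigma=0$, let it be uniform on the great circle orthogonal to $g$. Given the centers, all normals are independent, and edge $e$ carries $N$ of them with law
\[
\nu_{g_e}=(1-\pi)U+\pi Q_{g_e}.
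\]
The letter $\pi$ always denotes the inlier fraction. As in~\cite{tride}, the error between unoriented directions is $\err(u,g)=\sqrt{1-(u^\top g)^2}$. It is a metric on lines.

A \emph{$b$-bit pipeline}, with $b\ge1$, knows $G,N,\pi,\sigma$ and has a random seed. It asks a sequence of yes/no questions, each an arbitrary measurable function of the normals on one edge. Questions may depend on all earlier answers, and each edge is asked at most $b$ of them. The pipeline then outputs directions $\hat g_e$. It is \emph{one-pass} if the questions put to an edge depend only on the seed and on that edge's own answers. Its \emph{success rate} at accuracy $\varepsilon$ is
\[
\frac1{|E|}\sum_{e\in E}\Prob\{\err(\hat g_e,g_e)\le\varepsilon\}.
\]

TriDE sees the matches only through its initial directions, candidates and support scores. With $w$-bit numbers and $k_{\max}$ sweeps, it is a pipeline with $b=O(wk_{\max}B)$. This remains true for any edge-local initializer, candidate generator or support score, and for longer cycles in place of triangles. Pairwise estimation followed by translation averaging is one-pass.

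Throughout, $\Lambda=\log(nN)$, and $c,C$ are positive absolute constants that may change between occurrences.

\section{Windowed Message Passing Between Keypoints and Cameras}\label{sec:alg}

We first describe the efficient algorithm, for $G\sim G(n,p)$. It is a noisy power method~\cite{hardt} for the linear epipolar system used in~\cite{arie}, with a shrinking window that removes outliers. Let $\gamma$ be the absolute constant of Lemma~\ref{lem:gap}, and put
\[
\sigma_*=\max\{\sigma,(nN)^{-5}\},\qquad
\rho_*=\frac{\sigma_*}{\Lambda^2\sqrt n},\qquad
\rho_t=\max\{\Lambda(1-\gamma/4)^t,\rho_*\}.
\]
Let $T=O(\Lambda)$ be the first $t$ with $\rho_t=\rho_*$. On each edge, form $T$ disjoint batches of $m=\lfloor N/T\rfloor$ normals. Write $G$ as a union of independent graphs $G_0,\dots,G_{T-1}\sim G(n,p')$, where $(1-p')^T=1-p$, by sampling them conditionally on their union. Note that $p'\ge p/T$. Start from independent standard Gaussian positions $z_i\in\R^3$.

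\subsection{Cameras $\rightarrow$ Keypoints: Selecting a Window}
In sweep $t=0,\dots,T-1$, an edge $ij\in G_t$ receives $w=z_i-z_j$ and sets $h=\sigma|w|+3\rho_t$. It evaluates
\[
\Psi(x)=\bigl(xx^\top-\tfrac{\sigma^2}{3}I\bigr)w\;\one\{|x^\top w|\le h\}
\]
on batch $t$. The outlier mean is $\E_U\Psi=\tau(\tau^2-\sigma^2)w/3$, where $\tau=\min\{1,h/|w|\}$.

\subsection{Keypoints $\rightarrow$ Cameras: Correcting the Positions}
The edge subtracts this mean and returns one vector. All cameras then move simultaneously:
\begin{equation}\label{eq:update}
\mu_{ij}=-\mu_{ji}=\frac{2}{(1-\sigma^2)\pi}\Bigl(\frac1m\sum_{r=1}^m\Psi(x_r)-(1-\pi)\E_U\Psi\Bigr),
\qquad
z_i\leftarrow z_i-\frac1{np'}\sum_{j:\,ij\in G_t}\mu_{ij}.
\end{equation}
The output directions are those of $z_i-z_j$. If $\sigma=0$, one more step is added. Each edge forwards its first normal with $|x^\top(z_i-z_j)|\le2\rho_*$, if it has one. We then take a nonconstant solution of the resulting equations $x^\top(z_i'-z_j')=0$.

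\subsection{Implementation and complexity}
The sweeps use $O((N+\Lambda)|E|+n\Lambda)$ arithmetic operations. Rounding the messages to precision $(nN)^{-10}$ makes them a pipeline with $b=O(\Lambda^2)$. The last step for $\sigma=0$ is one linear solve in exact arithmetic.

\section{Theory at a Glance}

Formal statements and proofs are in Appendix~\ref{app}. Define
\[
J(s)=\frac N\sigma+d\min\Bigl\{Ns+\frac b\sigma,\ \frac N\sigma\Bigr\},\qquad
\Jfb=J(\sqrt b),\qquad \Jone=J\bigl(\min\{\sqrt b,\,b\varepsilon\}\bigr).
\]
The first term of $J$ corresponds to solving each edge alone. The term $Ns$ corresponds to harmonic summaries, and $b/\sigma$ to forwarding raw matches. The cap $N/\sigma$ is all the signal an edge has.

Assume that $n$ is large, $\sigma\ge1/N$, $b\ge\Lambda^3$ and $C\sigma\le\varepsilon\le1/2000$. Let $J=\Jfb$ for pipelines with feedback and $J=\Jone$ for one-pass pipelines. Then
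\begin{align*}
\pi^2J\le c/\log^2N&\quad\Longrightarrow\quad\text{every pipeline has success rate at most }0.6,\\
\pi^2J\ge\Lambda^C&\quad\Longrightarrow\quad\text{some pipeline has success rate at least }1-C/\Lambda.
\end{align*}

\begin{table}[h]
\centering
\caption{Critical inlier fractions for accuracy $\varepsilon=C\sigma$, up to logarithmic factors. The table specializes the result above to $N,d\ge\sigma^{-2}\ge b$.}
\begin{tabular}{lc}
\toprule
Access to the matches & Critical $\pi$\\
\midrule
Each edge solved alone & $(N/\sigma)^{-1/2}$\\
$b$ bits per edge, one pass & $(dNb\sigma)^{-1/2}$\\
$b$ bits per edge, with feedback & $(dN\sqrt b)^{-1/2}$\\
Unrestricted & $(dN/\sigma)^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

The two thresholds agree when $\varepsilon\ge b^{-1/2}$, so feedback gains at most logarithmic factors at coarse accuracy. At finer accuracy $\Jone$ deteriorates, while $\Jfb$ does not depend on $\varepsilon$. For example, take the regime of the table with $\sigma$ an inverse power of $nN$, and let $dN\pi^2$ be a large power of $\Lambda$. The algorithm of Section~\ref{sec:alg} reaches the noise level with $O(\Lambda^2)$ bits per edge. A one-pass pipeline needs $1/\sigma$ bits, up to logarithms.

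That algorithm works on $G(n,p)$ for every $0\le\sigma\le1/2$, provided $N\ge\Lambda^2$ and
\[
np\,\min\{1,N\pi^2\}\ge\Lambda^C .
\]
In contrast to~\eqref{eq:tride}, this allows most edges to lie in no triangle and to contain no correct match.

\section{Conclusion and Limitations}

Under uniform outliers, a view graph can compensate for matches that are too poor for any pairwise estimator. We have determined the size of this effect as a function of the budget, with and without feedback.

The thresholds match only up to logarithms, the constants are not optimized, and we report no experiments. The pipelines that attain the full gain for large $b$ use exhaustive search, and we do not know whether this can be avoided. The lower bounds need noise, since three exact inliers already determine a direction. Our assumptions and those of~\cite{tride} are not nested. We drop anchors, triangles and candidate separation, but we assume known $\pi$ and $\sigma$, uniformly spread inliers, and uniform outliers on every edge. Feature tracks, structured mismatches, and graphs that depend on the locations are not covered.

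\appendix
\section{Theory: Inlier Thresholds for Bounded Pipelines}\label{app}

Section~\ref{a:not} fixes notation. Section~\ref{a:edge} bounds the information that one edge can convey, and Section~\ref{a:low} deduces the lower bounds. Section~\ref{a:up} constructs matching pipelines. Section~\ref{a:er} analyzes the efficient algorithm.

\subsection{Notation and the spectrum of a band}\label{a:not}

Write $H^2(\mathsf P,\mathsf Q)=\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q})^2$. The metric $H$ dominates total variation and decreases under data processing. Its square is at most $\min\{2,\chi^2\}$, is jointly convex, and is subadditive over products.

The unit ball lies in the ball of radius $2$ about any camera. Hence
\begin{equation}\label{eq:density}
\text{given $y_v$, the direction $g_{iv}$ has density at most $8$ with respect to $U$.}
\end{equation}

In Sections~\ref{a:not}--\ref{a:up} we assume $1/N\le\sigma\le1/2$. The density of $\nu_g$ is $1+\pi h_g$, where $h_g(x)=\sigma^{-1}\one\{|g^\top x|\le\sigma\}-1$. Let $\mathcal Fv(g)=\int h_gv\,dU$. This operator annihilates constants. By the Funk--Hecke formula, it multiplies spherical harmonics of degree $\ell\ge1$ by
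\[
\lambda_\ell=\frac1{2\sigma}\int_{-\sigma}^{\sigma}P_\ell(t)\,dt,
\]
where $P_\ell$ is the Legendre polynomial. We use $|P_\ell|\le1$ and the classical bound~\cite[Theorem~7.3.3]{szego}
\begin{equation}\label{eq:leg}
|P_\ell(\cos\vartheta)|\le(\ell\sin\vartheta)^{-1/2}.
\end{equation}

\begin{lemma}[Band spectrum]\label{lem:spec}
We have $\lambda_\ell^2\le2/\ell$ for all $\ell\ge1$. There is an absolute $c_1\in(0,1)$ such that $\lambda_\ell^2\ge1/(4\ell)$ for even $2\le\ell\le c_1/\sigma$.
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:leg}. For even $\ell$, we have $|P_\ell(0)|=2^{-\ell}\binom{\ell}{\ell/2}\ge(2\ell)^{-1/2}$. The identity $(1-t^2)P_\ell'=\ell(P_{\ell-1}-tP_\ell)$ and~\eqref{eq:leg} give $|P_\ell'|\le C\sqrt\ell$ on $[-1/2,1/2]$. Thus $|\lambda_\ell|\ge(2\ell)^{-1/2}-C\sigma\sqrt\ell$.
\end{proof}

\subsection{Information carried by one edge}\label{a:edge}

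In this subsection and the next, assume that
\begin{equation}\label{eq:weak}
a^2:=\frac{N\pi^2}{\sigma}\le\frac{c}{\log^2N}
\end{equation}
for a sufficiently small $c$. Since $N\sigma\ge1$, we have $\pi/\sigma\le a$.

Let $(\Theta,\omega)$ be a standard probability space. Call a kernel $k_\theta(x)$ on $\Theta\times\Sph$ \emph{admissible} if $\int k_\theta\,dU=0$ and, for all $\theta$ and $x$,
\[
|k_\theta(x)|\le\frac{64}\sigma,\qquad
\int k_\theta^2\,dU\le\frac{64}\sigma,\qquad
\int k_\theta(x)^2\,\omega(d\theta)\le\frac{64}\sigma.
\]
In particular $\pi|k_\theta|\le1/2$. Let $\kappa$ be the squared norm of the operator $v\mapsto\int k_\theta v\,dU$ from $L^2(U)$ to $L^2(\omega)$. For independent uniform $X_1,\dots,X_m$ with $m\le N$, and for $0\le t\le1$, put
\[
R_t=\prod_{r=1}^m\bigl(1+t\pi k_\theta(X_r)\bigr).
\]

\begin{lemma}[Likelihood tail]\label{lem:tail}
For an admissible kernel and all $\theta,t$, we have $\E[R_t^2\one\{R_t>2\}]\le Ca^2N^{-4}\le C\pi^2$.
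\end{lemma}
\begin{proof}
Let $s=1/(64a)\ge2$ and $u=t\pi k_\theta(X_r)$. Since $|su|\le1$, we have $(1+u)^s\le\exp(su)\le1+su+s^2u^2$. Hence $\E R_t^s\le\exp(64s^2a^2)\le3$, and the expectation in the lemma is at most $3\cdot2^{2-s}$. Now $2^{-s/2}\le Ca^2$, and $2^{-s/2}\le N^{-4}$ by~\eqref{eq:weak}. Finally, $a^2\le N^2\pi^2$.
\end{proof}

\begin{lemma}[Contraction for a batch of normals]\label{lem:contract}
Let $k$ be admissible. Let $M$ be a finite-valued function of $X=(X_1,\dots,X_m)$ and of independent randomness, where $m\le N$. Denote its law by $\mathsf P_\theta$ when the $X_r$ are independent with density $1+\pi k_\theta$, and by $\mathsf P_0$ when they are independent and uniform. Let $I$ be the mutual information of $X$ and $M$ in the uniform case. Then
\[
\int\chi^2(\mathsf P_\theta\|\mathsf P_0)\,\omega(d\theta)
\le C\pi^2\Bigl[\Bigl(N\kappa+\frac{\log N}{\sigma}\Bigr)I+1\Bigr].
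\]
\end{lemma}
\begin{proof}
Expectations refer to uniform samples. Fix a value of $M$, and let $f$ be the density of $X$ given this value. Write $\E_M$ for averaging over the value under $\mathsf P_0$. Then
\[
\E_Mf=1,\qquad \E_M\E[f\log f]=I,\qquad
\chi^2(\mathsf P_\theta\|\mathsf P_0)=\E_M\bigl(\E[fR_1]-1\bigr)^2 .
\]

\emph{Step 1: interpolation.} Let $\mathcal N_t$ be the Markov operator that resamples each coordinate independently with probability $1-t$, and put $f_t=\mathcal N_tf$. Then $\mathcal N_tR_1=R_t$ and $\E_Mf_t=1$, and $f_t>0$ for $t<1$. Let $X'$ be an independent copy of $X$, and obtain $X^r$ from $X$ by replacing $X_r$ with $X_r'$. By exchangeability, the associated Dirichlet form is
\[
\mathcal E(u,v)=\sum_r\E\bigl[u(X)(v(X)-v(X^r))\bigr]
=\sum_r\E\bigl[(u(X)-u(X^r))_+(v(X)-v(X^r))\bigr].
\]
On the Hoeffding component of order $j$, the operator $\mathcal N_t$ is multiplication by $t^j$, and $\mathcal E$ is $j$ times the inner product. This gives the standard identities
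\begin{equation}\label{eq:semi}
\frac{d}{dt}\E[f_tR_t]=\frac2t\,\mathcal E(f_t,R_t),\qquad
\frac{d}{dt}\E[f_t\log f_t]=\frac1t\,\mathcal E(f_t,\log f_t).
\end{equation}
Define
\[
\xi_r=\Bigl(1-\frac{f_t(X^r)}{f_t(X)}\Bigr)_+\in[0,1],\qquad
\psi_r(\theta)=\frac{k_\theta(X_r)-k_\theta(X_r')}{1+t\pi k_\theta(X_r)}.
\]
Since $1-u\le\log(1/u)$, we have $\E[f_t|\xi|^2]\le\mathcal E(f_t,\log f_t)$. The second identity in~\eqref{eq:semi} therefore gives
\begin{equation}\label{eq:energy}
\E_M\int_0^1\E[f_t|\xi|^2]\,dt\le I.
\end{equation}
Also $R_t(X)-R_t(X^r)=t\pi R_t(X)\psi_r(\theta)$, so the first identity gives
\[
\E[fR_1]-1=2\pi\int_0^1\E\Bigl[f_tR_t\sum_r\xi_r\psi_r(\theta)\Bigr]dt .
\]
As $f_t$ is a probability density, Jensen's inequality yields
\begin{equation}\label{eq:jensen}
\chi^2(\mathsf P_\theta\|\mathsf P_0)\le4\pi^2\,\E_M\int_0^1\E\Bigl[f_tR_t^2\Bigl(\sum_r\xi_r\psi_r(\theta)\Bigr)^2\Bigr]dt.
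\end{equation}
Here $\xi$ does not depend on $\theta$, while $R_t$ and $\psi_r$ do not depend on the value of $M$.

\emph{Step 2: a Gram matrix bound.} For fixed $t$, the $\psi_r$ are i.i.d.\ vectors in $L^2(\omega)$ with $\|\psi_r\|^2\le C/\sigma$. Moreover,
\[
\bigl|\psi_r(\theta)-k_\theta(X_r)+k_\theta(X_r')\bigr|\le3\pi\bigl(k_\theta(X_r)^2+k_\theta(X_r')^2\bigr).
\]
By Schur's test, the kernel $k^2$ has operator norm at most $64/\sigma$. So every unit vector $v\in L^2(\omega)$ satisfies $\E\langle v,\psi_r\rangle^2\le C(\kappa+\pi^2/\sigma^2)$.

We use the following consequence of~\cite[Lemma~1]{oliveira} and the remark after it. Consider at most $N$ i.i.d.\ vectors in a separable Hilbert space, with squared norms at most $A$ and second-moment operator of norm at most $S$. With probability at least $1-N^{-4}$, their Gram matrix has norm at most $C(NS+A\log N)$. Since $N\pi^2/\sigma^2\le1/\sigma$, the Gram matrix of the $\psi_r$ has norm at most
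\[
\Gamma:=C\bigl(N\kappa+\sigma^{-1}\log N\bigr)
\]
on an event $\mathcal G_t$ of probability at least $1-N^{-4}$.

\emph{Step 3: conclusion.} Integrate~\eqref{eq:jensen} over $\theta$. On $\mathcal G_t$ we have $\int(\sum_r\xi_r\psi_r)^2d\omega\le\Gamma|\xi|^2$. By~\eqref{eq:energy}, the set $\mathcal G_t\cap\{R_t\le2\}$ contributes at most $16\pi^2\Gamma I$. On its complement, use $|\sum_r\xi_r\psi_r|\le CN/\sigma\le CN^2$ and $\E_Mf_t=1$. This contribution is at most
\[
C\pi^2N^4\sup_{t,\theta}\bigl(\E[R_t^2\one\{R_t>2\}]+4\Prob(\mathcal G_t^c)\bigr)\le C\pi^2
\]
by Lemma~\ref{lem:tail}.
\end{proof}

\subsection{Lower bounds}\label{a:low}

Applying Lemma~\ref{lem:contract} directly to $h_g$ gives a bound linear in $b$. The proof of (a) obtains $\sqrt b$ by first removing the low frequencies from the model.

\begin{theorem}[Limits of bounded pipelines]\label{thm:low}
Assume $1/N\le\sigma\le1/2$ and~\eqref{eq:weak}. Fix an edge $ij$.
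\begin{enumerate}
\item[(a)] Every $b$-bit pipeline satisfies, for $0<\varepsilon\le1$,
\[
\Prob\{\err(\hat g_{ij},g_{ij})\le\varepsilon\}\le16\varepsilon^2+Cd\pi^2\min\Bigl\{N\sqrt b+\frac{b\log N}\sigma,\ \frac N\sigma\Bigr\}.
\]
\item[(b)] Every one-pass $b$-bit pipeline also satisfies, for $0<\varepsilon\le1/2000$,
\[
\Prob\{\err(\hat g_{ij},g_{ij})\le\varepsilon\}\le0.52+C\Bigl[d\pi^2b\Bigl(N\varepsilon+\frac{\log N}\sigma\Bigr)\Bigr]^{1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Condition on the seed, on all centers other than $y_i$, and on the normals of all edges not containing $i$. Then $y=y_i$ is still uniform in the ball. Let $M$ be the sequence of answers, and let $\mathsf P_y$ be its law given $y$. Let $\mathsf P_0$ be its law when all normals on edges at $i$ are uniform. Let $\mathsf P_{e,g}$ be its law when one such edge $e$ has normals from $\nu_g$ and the others are uniform.

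We use Jayram's inequality~\cite{jayram}, in the form of~\cite[Lemma~2]{bgmnw}. Suppose that the players of an interactive protocol have independent inputs, each drawn from a null or an alternative law. The squared Hellinger distance between the all-null and all-alternative transcripts is at most $C$ times the sum, over players, of the squared distances between the all-null transcript and the one with only that player switched. The laws may depend on the player, since each player can be given a sample of the product and ignore the other coordinates. Thus
\begin{equation}\label{eq:jayram}
H^2(\mathsf P_y,\mathsf P_0)\le C\sum_{e\ni i}H^2(\mathsf P_{e,g_e},\mathsf P_0).
\end{equation}

Fix $e\ni i$ and let $L=\sqrt b$. Let $\bar h_g$ be $h_g$ smoothed by the spherical heat semigroup at time $L^{-2}$, and put $k_g=h_g-\bar h_g$. The semigroup is Markov and has multipliers $\exp(-\ell(\ell+1)/L^2)$. Since $k_g(x)$ depends only on $g^\top x$, the kernel $k$ is admissible for $(\Theta,\omega)=(\Sph,U)$. By Lemma~\ref{lem:spec},
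\[
\|\bar h_g\|_{L^2(U)}^2\le\sum_{\ell\ge1}6\exp(-2\ell^2/L^2)\le CL,\qquad
\kappa\le\sup_{\ell\ge1}\frac2\ell\min\Bigl\{1,\frac{2\ell^2}{L^2}\Bigr\}^2\le\frac CL.
\]

Let $\mathsf P'_{e,g}$ be defined like $\mathsf P_{e,g}$, with density $1+\pi k_g$ in place of $1+\pi h_g$. Both densities are at least $1/2$, so
\[
H^2(\mathsf P_{e,g},\mathsf P'_{e,g})\le N\pi^2\|\bar h_g\|_{L^2(U)}^2\le CN\pi^2L.
\]
Under $\mathsf P_0$, the normals $X_e$ on $e$ are independent of the remaining normals $X_{-e}$. Given $X_{-e}$, the transcript has at most $2^b$ values. Hence $I(X_e;M)\le I(X_e;M\mid X_{-e})\le b$. Lemma~\ref{lem:contract}, applied to $\mathsf P'_{e,g}$, and the triangle inequality give
\[
\int H^2(\mathsf P_{e,g},\mathsf P_0)\,U(dg)\le C\pi^2\Bigl(NL+\frac{Nb}L+\frac{b\log N}\sigma\Bigr).
\]
The same integral is at most $N\chi^2(\nu_g\|U)\le N\pi^2/\sigma$. By~\eqref{eq:density} and~\eqref{eq:jayram}, $\E_yH^2(\mathsf P_y,\mathsf P_0)$ is at most the second term in (a).

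Let $\mathcal A_y$ be the set of transcripts whose output is within $\varepsilon$ of $g_{ij}$. By~\eqref{eq:density}, we have $\E_y\mathsf P_0(\mathcal A_y)\le8(1-\sqrt{1-\varepsilon^2})\le8\varepsilon^2$. The claim follows by averaging the inequality $\mathsf P_y(\mathcal A_y)\le2\mathsf P_0(\mathcal A_y)+2H^2(\mathsf P_y,\mathsf P_0)$.
\end{proof}

\begin{proof}[Proof of (b)]
Fix the seed. Let $y=y_i$, and let $y'$ be its rotation about a fixed axis through the origin by the angle $\alpha=2000\varepsilon\le1$. Then $y'$ is also uniform in the ball. The two directions from $y_j$ to $y$ and to $y'$ have error at least
\[
\tfrac14\,|y-y'|\,\dist(y_j,\text{line }yy').
\]
A uniform point lies within $0.1$ of a given line with probability at most $0.015$. So, with probability at least $0.97$, both $|y-y'|\ge\alpha/20$ and the distance above is at least $0.1$. The error then exceeds $2\varepsilon$, and no output is accurate for both positions. Writing $\mathsf P_y$ for the law of the answers given all centers, we obtain
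\begin{equation}\label{eq:lecam}
2\,\Prob\{\err(\hat g_{ij},g_{ij})\le\varepsilon\}\le1.03+\sqrt{\E H^2(\mathsf P_y,\mathsf P_{y'})}.
\end{equation}
In a one-pass pipeline, different edges answer independently given the centers. Only the at most $2d$ edges at $i$ change their law. It therefore suffices to bound the mean squared Hellinger distance for one edge $iv$ by $C\pi^2b(N\varepsilon+\sigma^{-1}\log N)$.

Fix $y_v$, and let $g,g'$ be the directions from $y_v$ to $y,y'$. By~\eqref{eq:density}, the kernel $k_y=2(h_{g'}-h_g)$ is admissible, with $\omega$ uniform on the ball. We claim that $\kappa\le C\varepsilon$. For a unit vector $u\in L^2(U)$, write $\mathcal Fu=F_0+F_1$, where $F_0$ contains the degrees $\ell\le1/\varepsilon$. Lemma~\ref{lem:spec} gives $\|F_1\|^2\le2\varepsilon$ and $\|\nabla F_0\|^2\le4/\varepsilon$. By~\eqref{eq:density}, $\E_y(F_1(g')-F_1(g))^2\le C\varepsilon$. The arc from $y$ to $y'$ has length at most $\alpha$, and each of its points is uniform in the ball. Cauchy--Schwarz along the arc and polar coordinates about $y_v$ give
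\[
\E_y(F_0(g')-F_0(g))^2\le\alpha^2\,\E_y\frac{|\nabla F_0(g)|^2}{|y-y_v|^2}\le6\alpha^2\|\nabla F_0\|^2\le C\varepsilon.
\]
This proves the claim.

Lemma~\ref{lem:contract} needs a uniform null law, which we create by splitting the sample. Give each normal an independent fair label. Draw those with label 1 from the density $1+2\pi h_g$. Drawing the others uniformly produces $\nu_g$, whereas drawing them from $1+\pi k_y$ produces $\nu_{g'}$.

Let $W$ consist of the labels and the normals with label 1. It has the same law in both experiments. Relative to a reference law with uniform normals, its density is $R(W)=\prod(1+2\pi h_g(x_r))$, the product being over label 1. The reference law does not depend on $y$; write $\E_W$ for its expectation. Let $H_W^2$ be the squared Hellinger distance between the two laws of the edge's answers given $W$. By convexity, the unconditional squared distance is at most
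\[
\E_W[RH_W^2]\le2\,\E_WH_W^2+2\,\E_W[R\,\one\{R>2\}].
\]
The last term is at most $C\pi^2$, by Lemma~\ref{lem:tail} for the admissible kernel $2h_g$. For fixed $W$, the answers are a function of at most $N$ normals and take at most $2^b$ values. Lemma~\ref{lem:contract} gives $\E_yH_W^2\le C\pi^2b(N\varepsilon+\sigma^{-1}\log N)$. Substituting in~\eqref{eq:lecam} completes the proof.
\end{proof}

\subsection{Matching upper bounds}\label{a:up}

Put $\delta=\Lambda^{-2}$. With probability at least $1-1/(nN)$, all distances between centers are at least $1/(nN)$. In this subsection we condition on such centers. The next lemma uses the graph only through the fact that $|E|\ge nd/4$ edges share $3n$ unknowns.

\begin{lemma}[Pooling weak scores]\label{lem:pool}
Let $F_e:\Sph\to\R$ be independent random functions with $\E F_e(u)^2\le v$ for all $u$. Suppose that each mean $f_e=\E F_e$ is $CN$-Lipschitz and is maximized at $g_e$. Assume that $d\ge v\Lambda^6$ and that $n$ is large. From uniform $\delta$-approximations of the $F_e$, one can compute directions such that, with probability at least $1-\exp(-n\Lambda)$,
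\[
\sum_{e\in E}\bigl(f_e(g_e)-f_e(\hat g_e)\bigr)\le7\delta|E|.
\]
\end{lemma}
\begin{proof}
Clip the scores to $[-v/\delta,v/\delta]$, which changes each mean by at most $\delta$. Consider all configurations of $n$ distinct points on a grid of spacing $(nN)^{-4}$ in $[-1,1]^3$. There are at most $\exp(Cn\Lambda)$ of them. Output the directions of one that maximizes the total clipped approximate score.

For a fixed configuration, Bernstein's inequality shows that the total clipped score is within $\delta|E|$ of its mean, except with probability
\[
2\exp\bigl(-\delta^2|E|/(4v)\bigr)\le2\exp(-n\Lambda^2/16).
\]
By a union bound, every computed total is within $3\delta|E|$ of the corresponding sum of the $f_e$. Rounding the true centers to the grid moves each direction by $O((nN)^{-3})$, and so loses at most $\delta|E|$. The total loss is at most $7\delta|E|$.
\end{proof}

\begin{theorem}[Attainability]\label{thm:up}
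Assume $n\ge C$, $\sigma\ge1/N$, $C\sigma\le\varepsilon\le1$ and $b\ge\Lambda^3$. If $\pi^2\Jfb\ge\Lambda^C$, then some $b$-bit pipeline has success rate at least $1-C/\Lambda$ at accuracy $\varepsilon$. If $\pi^2\Jone\ge\Lambda^C$, then some one-pass $b$-bit pipeline does.
\end{theorem}
\begin{proof}
Write $\widetilde O$ and $\widetilde\Omega$ for bounds up to fixed powers of $\Lambda$. The hypotheses make $1/\pi$ at most polynomial in $nN$. Thus all numbers and Lipschitz constants below are polynomially bounded. Sending $O(\Lambda)$ bits per number determines the scores within $\delta$.

\emph{Solving each edge alone.} Suppose first that $N\pi^2\ge\Lambda^4\sigma$. Then also $N\pi\ge\Lambda^2$. Each edge reports the point $u$ of a $\sigma$-net of size $O(\sigma^{-2})$ that maximizes $\#\{r:|u^\top x_r|\le2\sigma\}$. An outlier is counted with probability $2\sigma$ for every $u$. For the net point nearest to $g_e$, every inlier is counted. If $\err(u,g_e)\ge8\sigma$, an inlier is counted only if its azimuth $\varphi$ about $g_e$, measured from $u$, has $|\cos\varphi|\le1/2$. This has probability $1/3$. By Bernstein's inequality, a count deviates from its mean by $N\pi/4$ with probability at most
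\[
2\exp(-c\min\{N\pi^2/\sigma,N\pi\})\le2\exp(-c\Lambda^2).
\]
A union bound over the net gives accuracy $8\sigma$.

From now on assume $N\pi^2<\Lambda^4\sigma$. Then $\pi\le\Lambda^2\sigma$, so $\nu_g$ has density at most $2\Lambda^2$. Let $s$ be the argument of $J$ in the hypothesis. Since
\[
\min\{Ns+b/\sigma,N/\sigma\}\le\min\{b,N\}/\sigma+N\min\{s,1/\sigma\},
\]
at least one of the quantities
\begin{equation}\label{eq:two}
d\pi^2\min\{b,N\}/\sigma,\qquad d\pi^2N\min\{s,1/\sigma\}
\end{equation}
is at least $\Lambda^C/4$.

\emph{Filtered scores.} Let $L_*=c_1/(2\sigma)$, and note that $L_*\ge5/\varepsilon$. For $2\le L\le L_*$, let the following sums run over even $\ell\in[L,2L]$:
\[
D=\sum_\ell(2\ell+1)\asymp L^2,\qquad
\phi(u,g)=\frac1D\sum_\ell(2\ell+1)P_\ell(u^\top g).
\]
Then $|\phi|\le1=\phi(\pm g,g)$. By~\eqref{eq:leg},
\begin{equation}\label{eq:peak}
\phi(u,g)\le1/2\quad\text{whenever }\err(u,g)\ge4/L.
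\end{equation}
Along a great circle, $\phi$ is a trigonometric polynomial of degree at most $2L$, so it is $2L$-Lipschitz in angle. From $m\le N$ normals of an edge, form
\[
S(u)=\frac1{m\pi D}\sum_{r=1}^m\sum_\ell\frac{2\ell+1}{\lambda_\ell}P_\ell(u^\top x_r).
\]
The Funk--Hecke formula gives $\E S(u)=\phi(u,g_e)$. Orthogonality, Lemma~\ref{lem:spec} and the density bound give
\begin{equation}\label{eq:var}
\E S(u)^2\le1+\frac{C\Lambda^2}{m\pi^2L}=\widetilde O\Bigl(\frac1{m\pi^2L}\Bigr),
\end{equation}
where the last step uses $m\pi^2L\le\Lambda^4$.

\emph{Forwarding raw matches.} Suppose that the first quantity in~\eqref{eq:two} is large. Each edge sends $m=\widetilde\Omega(\min\{b,N\})$ normals. Apply Lemma~\ref{lem:pool} with $F_e=S$ and $L=L_*$. By~\eqref{eq:peak}, all but a fraction $14\delta$ of the edges have error at most $4/L_*\le\varepsilon$. This pipeline is one-pass. In the rest of the proof, the second quantity in~\eqref{eq:two} is large.

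\emph{One-pass summaries.} From the seed, draw $K\asymp b/\Lambda$ independent uniform directions $u_1,\dots,u_K$ for each edge. The edge reports $S(u_1),\dots,S(u_K)$, using at most $b/2$ bits. Put
\[
F_e(u)=\frac DK\sum_{k=1}^K\phi(u,u_k)S(u_k).
\]
The kernel $D\phi$ reproduces $S$, and $\int\phi(u,\cdot)^2dU=1/D$. Hence $\E F_e(u)=\phi(u,g_e)$, and by~\eqref{eq:var},
\begin{equation}\label{eq:sketch}
\E F_e(u)^2\le\Bigl(1+\frac DK\Bigr)\sup_{u'}\E S(u')^2=\widetilde O\Bigl(\frac1{m\pi^2}\Bigl(\frac1L+\frac Lb\Bigr)\Bigr).
\end{equation}
Take $m=N$ and $L=\min\{L_*,\max\{\sqrt b,4/\varepsilon\}\}$. Then $4/L\le\varepsilon$, and $1/L+L/b\le C\max\{1/s,\sigma\}$ for $s=\min\{\sqrt b,b\varepsilon\}$. Lemma~\ref{lem:pool} and~\eqref{eq:peak} prove the one-pass claim.

\emph{Feedback.} Now let $s=\sqrt b$. Put $L_0=\min\{\sqrt b,L_*\}$ and $L_t=\min\{2L_{t-1},L_*\}$, stopping at $L_*$. There are at most $1+\log_2N$ stages, and each uses a fresh batch of $m=\widetilde\Omega(N)$ normals. Call an edge \emph{good} after stage $t$ if its error is at most $5/L_t$. Stage $0$ uses the summary above with $L=L_0$. By~\eqref{eq:sketch}, Lemma~\ref{lem:pool} applies, and all but a fraction $14\delta$ of the edges are good.

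In stage $t\ge1$, condition on the past and let $L=L_t$. On each edge, choose $O(1)$ directions $u_k$ such that every line within error $10/L$ of the current estimate is within angle $1/(20L)$ of one of them. Ask for the values $S(u_k)$, and set
\[
F_e(u)=\sum_k\bigl(2S(u_k)\phi(u_k,u)-\phi(u_k,u)^2\bigr).
\]
Its second moment is $\widetilde O(1/(N\pi^2L_0))$. Its mean satisfies
\[
f_e(g_e)-f_e(u)=\sum_k\bigl(\phi(u_k,g_e)-\phi(u_k,u)\bigr)^2\ge0
\]
on every edge, good or not, so Lemma~\ref{lem:pool} applies.

If $e$ was good, then some $u_k$ is within angle $1/(20L)$ of $\pm g_e$, and so $\phi(u_k,g_e)\ge0.9$. If also $\err(u,g_e)>5/L$, then $\phi(u_k,u)\le1/2$ by~\eqref{eq:peak}, and the loss is at least $0.16$. Each stage therefore spoils only a fraction $O(\delta)$ of the edges. At the end, all but a fraction $O(1/\Lambda)$ have error at most $5/L_*\le\varepsilon$. The stages after the first use $O(\Lambda^2)\le b/2$ bits per edge.
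\end{proof}

\subsection{Efficient recovery on Erd\H{o}s--R\'enyi graphs}\label{a:er}

Here $0\le\sigma\le1/2$. On $(\R^3)^n$, use $\langle z,z'\rangle=\frac1n\sum_iz_i^\top z_i'$ with norm $\|\cdot\|_2$, and put $\|z\|_\infty=\max_i|z_i|$. Let $\bar y$ be the centered true configuration, and let $\mathcal K$ be spanned by $\bar y$ and the translations. Define
\[
\Pi_{ij}=I-g_{ij}g_{ij}^\top,\qquad
(Az)_i=\frac1n\sum_{j\ne i}\Pi_{ij}(z_i-z_j),\qquad
A_i=\frac1n\sum_{j\ne i}\Pi_{ij}.
\]
Then $\langle z,Az\rangle=n^{-2}\sum_{i<j}|\Pi_{ij}(z_i-z_j)|^2$. Thus $0\preceq A\preceq I$, and $A$ vanishes on $\mathcal K$. We need a quadratic rigidity inequality, in the spirit of those in~\cite{shapefit}.

\begin{lemma}[Rigidity gap]\label{lem:gap}
There is an absolute $\gamma\in(0,1)$ such that, with probability $1-o(1)$, we have $A\succeq\gamma I$ on $\mathcal K^\perp$, $A_i\succeq\gamma I$ for all $i$, and $\|\bar y\|_2\ge\gamma$.
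\end{lemma}
\begin{proof}
Take an equilateral triangle of circumradius $1/2$ centered at the origin, and closed balls of radius $0.01$ about its vertices. With probability $1-o(1)$, each ball contains at least $cn$ centers. This gives the bound on $\|\bar y\|_2$. Every line is at distance at least $1/3$ from one of the balls, and a unit vector $w$ satisfies
\[
w^\top\Pi_{iv}w\ge\tfrac14\dist(y_v,\,y_i+\R w)^2 .
\]
This gives the bound on $A_i$. It also gives $\Pi_{ij}+\Pi_{ik}+\Pi_{il}\succeq cI$ when $j,k,l$ are taken one from each ball and $i\notin\{j,k,l\}$.

Fix $z$ and put $r_{iv}=|\Pi_{iv}(z_i-z_v)|$, with $r_{ii}=0$. The side directions of a nondegenerate triangle determine it up to translation and signed scale. So the linear map from $(z_j,z_k,z_l)$ to the three projected differences has constant rank over our compact family of triangles. Its least nonzero singular value is therefore bounded below. Hence there is $\tilde z\in z+\mathcal K$ with $|\tilde z_v|^2\le C(r_{jk}^2+r_{kl}^2+r_{jl}^2)$ for $v=j,k,l$. Since $|\Pi_{iv}\tilde z_i|\le r_{iv}+|\tilde z_v|$, every $i$ satisfies
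\[
|\tilde z_i|^2\le C(r_{jk}^2+r_{kl}^2+r_{jl}^2+r_{ij}^2+r_{ik}^2+r_{il}^2).
\]
Averaging over $i$, and then over $(j,k,l)$, gives $\dist(z,\mathcal K)^2\le C\langle z,Az\rangle$.
\end{proof}

\begin{theorem}[Recovery without anchors or triangles]\label{thm:alg}
Let $G\sim G(n,p)$ and $0\le\sigma\le1/2$. Assume $N\ge\Lambda^2$ and $np\min\{1,N\pi^2\}\ge\Lambda^C$. With probability $1-o(1)$ as $n\to\infty$, the sweeps of Section~\ref{sec:alg} recover every center within $2\sigma_*/\Lambda$, up to a common translation and signed scale. In particular, every edge of length at least $4/\Lambda$ has direction error at most $\sigma_*$. If $\sigma=0$, the final step recovers all directions exactly.
\end{theorem}
\begin{proof}
Condition on centers satisfying Lemma~\ref{lem:gap}. Write the iterate before sweep $t$ as $\alpha_t\bar y+\eta^t$ plus a translation, with $\eta^t\in\mathcal K^\perp$. Put $\|\eta\|_*=\|\eta\|_\infty+(2/\gamma)\|\eta\|_2$. For $\eta\in\mathcal K^\perp$,
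\[
\|(I-A)\eta\|_2\le(1-\gamma)\|\eta\|_2,\qquad
\|(I-A)\eta\|_\infty\le(1-\gamma)\|\eta\|_\infty+\|\eta\|_2 .
\]
Hence $\|(I-A)\eta\|_*\le(1-\gamma/2)\|\eta\|_*$. The projection onto $\mathcal K^\perp$ has norm at most $C$ from $\|\cdot\|_\infty$ to $\|\cdot\|_*$. With probability $1-o(1)$, the Gaussian start satisfies $\|\eta^0\|_*\le\Lambda$ and $\Lambda^{-1}\le\sqrt n|\alpha_0|\le\Lambda$. We prove by induction that
\begin{equation}\label{eq:ind}
\|\eta^t\|_*\le\rho_t,\qquad\sqrt n\,|\alpha_t-\alpha_0|\le Ct\Lambda^{-3}.
\end{equation}
Since $T=O(\Lambda)$, the second bound keeps $\sqrt n|\alpha_t|$ in $[1/(2\Lambda),2\Lambda]$.

Assume~\eqref{eq:ind} and condition on the earlier sweeps. An inlier satisfies $|x^\top w|\le\sigma(|w|+2\rho_t)+2\rho_t\le h$, so the window contains all inliers. A direct computation gives
\[
\E_{Q_{g_{ij}}}xx^\top-\frac{\sigma^2}3I=\frac{1-\sigma^2}2\Pi_{ij},
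\qquad\text{so}\qquad
\E\mu_{ij}=\Pi_{ij}w=\Pi_{ij}(\eta_i^t-\eta_j^t).
\]
Also $\sigma|\alpha_t|\le2\Lambda^3\rho_t$, which gives $|\Psi|\le C\Lambda^3\rho_t$.

Write the update~\eqref{eq:update} as $z\leftarrow(I-A)z-\zeta$. Each estimate in this paragraph fails with probability at most $(nN)^{-2}$. All degrees of $G_t$ are at most $2np'$. Apply Hoeffding's inequality to the normals given $G_t$, and Bernstein's inequality to the edge indicators. This yields
\[
\|\zeta\|_\infty\le C\Lambda^3\rho_t\sqrt{\frac{\Lambda}{np'm\pi^2}}+C\rho_t\sqrt{\frac\Lambda{np'}}\le\Lambda^{-4}\rho_t .
\]
Next, $\langle\zeta,\bar y\rangle=(n^2p')^{-1}\sum_{ij\in G_t}\mu_{ij}^\top(y_i-y_j)$, and every term has mean zero given $G_t$. Hoeffding's inequality gives
\[
|\langle\zeta,\bar y\rangle|\le C\Lambda^3\rho_t\sqrt{\frac{\Lambda}{n^2p'm\pi^2}}\le\frac{\Lambda^{-4}\rho_t}{\sqrt n}.
\]
Rounding errors of size $(nN)^{-10}$ are negligible against both right-hand sides.

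It follows that $\|\eta^{t+1}\|_*\le(1-\gamma/2+C\Lambda^{-4})\rho_t\le\rho_{t+1}$. Since $\rho_t\le\Lambda$, also $\sqrt n|\alpha_{t+1}-\alpha_t|\le C\Lambda^{-3}$. This proves~\eqref{eq:ind}. At time $T$,
\[
\|\eta^T\|_\infty/|\alpha_T|\le\rho_*/|\alpha_T|\le2\sigma_*/\Lambda,
\]
which is the first assertion.

Now let $\sigma=0$. With probability $1-o(1)$, all centers are at least $1/(nN)$ apart, and every outlier has $|x^\top g_e|\ge(nN)^{-3}$. Every outlier then satisfies $|x^\top(z_i-z_j)|\ge|\alpha_T|(nN)^{-4}-2\rho_*>2\rho_*$, while every inlier passes the final test. So each edge forwards its first inlier, if it has one.

Given the centers, each pair has such an inlier independently, with probability $p_1\ge\frac p2\min\{1,N\pi\}$, and $\E xx^\top=\Pi_{ij}/2$. Consider the quadratic form $\sum(x^\top(z_i'-z_j'))^2$ over these inliers, in the standard inner product of $\R^{3n}$. It is a sum of independent positive semidefinite terms of norm at most $2$. Its mean is at least $\lambda=\gamma np_1/2$ on $\mathcal K^\perp$. By the matrix Chernoff bound~\cite[Theorem~1.1]{tropp}, its least eigenvalue there is below $\lambda/2$ with probability at most $3n\exp(-\lambda/16)=o(1)$. The solution space is therefore exactly $\mathcal K$, and every nonconstant solution has the true unoriented directions.
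\end{proof}

\subsection{Summary of the thresholds}

\begin{corollary}[Critical inlier fraction]
Assume $n\ge C$, $\sigma\ge1/N$, $b\ge\Lambda^3$ and $C\sigma\le\varepsilon\le1/2000$. Let $J=\Jfb$ for all $b$-bit pipelines, or $J=\Jone$ for one-pass $b$-bit pipelines. If $\pi^2J\le c/\log^2N$, then every pipeline in the class has success rate at most $0.6$ at accuracy $\varepsilon$. If $\pi^2J\ge\Lambda^C$, then some pipeline in the class has success rate at least $1-C/\Lambda$.
\end{corollary}
\begin{proof}
The second claim is Theorem~\ref{thm:up}. For the first, $J\ge N/\sigma$ gives~\eqref{eq:weak}. In the one-pass case, if the minimum in $\Jone$ equals $Nb\varepsilon+b/\sigma$, apply Theorem~\ref{thm:low}(b). In every other case, apply Theorem~\ref{thm:low}(a).
\end{proof}

\end{document}
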